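# A Dimension Criterion for the Functional Stability of Programs with Metrically Regular Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

Greenberg and Pierskalla proved that a strictly feasible system of inequalities is stable under uniform perturbation of its functions exactly when it is stable under perturbation of its right-hand side. This paper carries that equivalence to systems that also contain $k$ equations in $n$ variables, for any $k$. The feasible set is assumed compact. The equations are assumed locally Lipschitz and metrically regular, with directional derivatives that are again directionally differentiable. The equivalence then holds whenever the strictly feasible set has local dimension at least $n-k$ at each of its points. If this condition fails, a program made of finitely many independent copies of the given one is functionally unstable. The condition can fail only when the right-hand side of the equations lies in a set of Hausdorff dimension at most $k-3$.

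---

CONSIDER the program

$$P\text{: Maximize } f(x):\quad g(x)\leqq \bar b,\quad h(x)=\bar e,\quad x\in E^n,$$

where $f:E^n\to E^1$, $g:E^n\to E^m$ and $h:E^n\to E^k$ are continuous. We write $|\cdot|$ for the Euclidean norm and $\rho(x,A)$ for the distance from $x$ to $A$. The open $\epsilon$-neighborhoods of a point and of a set are $N_\epsilon(x)$ and $\eta_\epsilon(A)$.

Changing the right-hand side produces the sets

$$S(b,e)=\{x: g(x)\leqq b,\ h(x)=e\}.$$

Throughout, $\bar S=S(\bar b,\bar e)$ is nonempty and compact. Its *strictly feasible part* is $J=\{x:g(x)<\bar b,\ h(x)=\bar e\}$. Replacing $g,h$ by other continuous functions produces the sets

$$\sigma(\tilde g,\tilde h)=\{x:\tilde g(x)\leqq\bar b,\ \tilde h(x)=\bar e\},$$

and the size of such a replacement is

$$d=\sup_x\max\{\max_i|\tilde g_i(x)-g_i(x)|,\ |\tilde h(x)-h(x)|\}.$$

We call $S$ *lsc* if, for each $\epsilon>0$, $\bar S\subset\eta_\epsilon(S(b,e))$ for all $(b,e)$ near $(\bar b,\bar e)$. We call $\sigma$ *lsc* if, for each $\epsilon>0$, $\bar S\subset\eta_\epsilon(\sigma(\tilde g,\tilde h))$ whenever $d$ is small enough. Both definitions require all small perturbations to be feasible. Since constants are continuous functions, $S$ is lsc whenever $\sigma$ is.

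For $k=0$ and $J\neq\emptyset$, EVANS AND GOULD[6] proved that $S$ is lsc if and only if $\operatorname{cl}J=\bar S$. GREENBERG AND PIERSKALLA[10] proved, in their Theorem 1, that this is also equivalent to $\sigma$ being lsc. Their argument encloses $\sigma(\tilde g)$ between two of the sets $S(b)$, and equations permit no such enclosure. They treat the lower semicontinuity of equations under right-hand-side changes only, and they warn that the step to functional perturbation may fail.

Later work on perturbed equations restricts either the perturbation or the structure of the system. ROBINSON[14] treats differentiable systems under a constraint qualification. The Lyusternik–Graves theorem[5] allows nonsmooth metrically regular systems, but the perturbation must have a small Lipschitz constant. Certain non-Lipschitz perturbations are admitted by CIBULKA, FABIAN, AND KRUGER[3] when $h$ is close to a surjective linear mapping, and by ROUBAL[15] when the local solution sets are acyclic. FRANEK AND KRČÁL[8] characterize solvability under all small continuous perturbations by an extension problem for mappings into spheres. Their criterion is exact, but it does not say when right-hand-side stability is enough.

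The closest earlier result concerns square systems. FUSEK[9] showed that a locally Lipschitz, directionally differentiable, metrically regular mapping of $E^k$ into $E^k$ has isolated solutions. By the theorem of ČERNAVSKII[2] and VÄISÄLÄ,[17] these have nonzero degree and therefore persist. With more variables than equations this conclusion is false (Example 1), and our task is to find what replaces it.

In what follows we (1) extend the Greenberg–Pierskalla equivalence to any number of regular nonsmooth equations under a dimension condition, (2) show that the condition is necessary for the stability of all replicates of $P$, (3) bound the set of right-hand sides at which it fails, and (4) discuss rates and optimal policies. Proofs are collected in the appendix.

## FUNCTIONAL STABILITY

WE SAY THAT $h$ is *regular at $x$ with constant $\kappa$* if

$$\rho(y,h^{-1}(e))\leqq\kappa\,|h(y)-e|$$

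for all $y$ near $x$ and all $e$ near $h(x)$. If this holds for all $y$ and $e$, then $h$ is *globally regular*. This is the usual metric regularity. It concerns right-hand sides only, and it says that solutions move at a Lipschitz rate when $e$ changes.[5]

Let $\mathcal D$ be the class of locally Lipschitz mappings $h$ such that

$$h'(x;u)=\lim_{t\downarrow0}\,[h(x+tu)-h(x)]/t$$

exists for all $x,u$, and such that each mapping $h'(x;\cdot)$ is again directionally differentiable everywhere. These are the first two requirements in NESTEROV's[12] definition of lexicographic smoothness. The class contains the $C^1$ and piecewise $C^1$ mappings, the mappings whose components are differences of convex functions, and the locally Lipschitz semialgebraic mappings. By the chain rule it is closed under composition. In particular it contains complementarity equations $\min\{F_i(x),G_i(x)\}=0$ with $C^1$ data.

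We call $J$ *full* if each of its nonempty relatively open subsets has Hausdorff dimension at least $n-k$. Thus no equation costs more than one degree of freedom, anywhere in $J$.

The *$N$th replicate* of $P$ has variables $x^1,\dots,x^N\in E^n$ and constraints $g(x^j)\leqq\bar b$, $h(x^j)=\bar e$ for $j=1,\dots,N$. Let $\sigma_N$ be its functional perturbation mapping, in which perturbations may couple the copies. Right-hand-side stability passes from $P$ to every replicate. For inequalities alone, therefore, functional stability does too.

**THEOREM 1.** *Let $h\in\mathcal D$ be regular at every point of $J$, and let $g$ be continuous. The following statements are equivalent.*

(a) *$S$ is lsc and $J$ is full.*

(b) *$\operatorname{cl}J=\bar S$ and $J$ is full.*

(c) *For each $\epsilon>0$ there are $\delta,\gamma>0$ such that, for $x\in\bar S$ and $d<\delta$, the set $\sigma(\tilde g,\tilde h)\cap N_\epsilon(x)$ has $(n-k)$-dimensional Hausdorff measure at least $\gamma$.*

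(d) *$\sigma_N$ is lsc for every $N\geqq1$.*

**COROLLARY 1.1.** *Under the hypotheses of Theorem 1, if $J$ is full, then $\sigma$ is lsc if and only if $S$ is lsc.*

For $k=0$ the set $J$ is open and hence full, so the corollary reduces to Theorem 1(b) of reference 10. For $k=n$ fullness is also automatic, and we recover the square case within $\mathcal D$. For $0<k<n$ the theorem allows every equation to be nonsmooth, and it assumes neither convexity nor connectedness of the solution sets.

The first example shows what can happen when $J$ is not full.

*Example 1.* Identify $E^4$ with $\mathbb C^2$ and $E^3$ with $\mathbb C\times E^1$. Let $Q$ be the cone over the Hopf mapping:

$$Q(\xi)=(2\xi_1\bar\xi_2,\ |\xi_1|^2-|\xi_2|^2)/|\xi|,\qquad Q(0)=0.$$

This mapping is Lipschitz, semialgebraic and onto. It preserves norms and is unchanged when $\xi$ is multiplied by a unit complex number. For unit vectors, $Q(\xi)\cdot Q(\xi')=2|\langle\xi,\xi'\rangle|^2-1$.

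Given nonzero $\xi$ and $e$, choose $\xi'\in Q^{-1}(e)$ with $\langle\xi,\xi'\rangle$ real and nonnegative. The angle between $Q(\xi)$ and $e$ is twice the angle between $\xi$ and $\xi'$, so $|\xi'-\xi|\leqq|Q(\xi)-e|$. Hence $Q$ is globally regular with constant 1.

For the single constraint $Q(\xi)=0$ we have $J=\{0\}$ and $n-k=1$, so $J$ is not full. Up to sign, the $N$th replicate represents the $N$th power of the stable Hopf class. The first three powers are nonzero, while $\pi_{15}(S^{11})=0$ (see TODA[16]). By Lemma 2 in the appendix, one, two or three copies of the constraint are functionally stable, but four copies can be made infeasible by an arbitrarily small perturbation.

Thus fullness cannot be omitted from Corollary 1.1, although it is not necessary for the stability of a single copy. Products of essential mappings have been studied in topology by HOLSZTYŃSKI.[11] The implication from (d) to (a) rests on the nilpotence theorem of NISHIDA.[13]

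The next example shows that regularity cannot be weakened to openness, even for polynomials.

*Example 2.* For $w\in E^2$ and $z\in E^1$, let

$$h(w,z)=(1+iz)(|w|^2+4iw_1w_2)^3\in\mathbb C,\qquad g(w,z)=z^2,\qquad \bar b=1,\quad\bar e=0.$$

Then $J=\{0\}\times(-1,1)$ is full. The argument of $|w|^2+4iw_1w_2$ ranges over $[-\arctan2,\arctan2]$, and $\arctan 2>\pi/3$. Therefore, for each $z$ and $e$, the equation $h(w,z)=e$ has a solution with $|w|\leqq|e|^{1/6}$. It follows that $S$ is lsc and that $h$ is open at the points with $w=0$. Elsewhere the radial derivative $6h/|w|$ and the $z$-derivative $ih/(1+iz)$ are independent over the reals, so $h$ is open everywhere.

Now replace $|w|^2$ by $\max\{|w|^2,t\}$, with $t>0$, and cut off the resulting change in $h$ outside $|z|\leqq1$. This perturbation has size $O(t^3)$ and leaves no feasible point.

Theorem 1 depends on a description of the solution sets of a regular equation, which we record here. Let $h$ be locally Lipschitz and directionally differentiable, and let $Z=h^{-1}(e)$. Call $x\in Z$ *ordinary* if $h$ is regular at $x$ and if, with $p=h'(x;\cdot)$, for each $\epsilon>0$ there is $r>0$ such that

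$$|h(y+u)-e-p(u)|\leqq\epsilon|u|\qquad\text{for } y\in Z\cap N_r(x),\ |u|<r.\tag{1}$$

**LEMMA 1.** (i) *If $h$ is regular at every point of a relatively open set $U\subset Z$, then the ordinary points are dense in $U$.*

(ii) *If $x$ is ordinary, with regularity constant $\kappa$, then $p$ is globally regular with constant $\kappa$. The set $L=p^{-1}(0)$ is a linear subspace of dimension at most $n-k$, and*

$$p(u+v)=p(u)\quad(u\in E^n,\ v\in L),\qquad |p(w)|\geqq|w|/\kappa\quad(w\in L^\perp).$$

(iii) *Near an ordinary point $x$, the set $Z$ coincides with a graph $\{x+l+\psi(l)\}$, where $\psi$ is a Lipschitz mapping from a neighborhood of $0$ in $L$ into $L^\perp$ and $\psi(0)=0$.*

## EXCEPTIONAL RIGHT-HAND SIDES

FULLNESS FAILS only rarely. Let $X(h)$ be the set of $e\in E^k$ for which $h^{-1}(e)$ has a nonempty relatively open subset, of Hausdorff dimension less than $n-k$, at all of whose points $h$ is regular.

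**THEOREM 2.** *Let $h$ be locally Lipschitz and directionally differentiable. Then $X(h)$ is contained in countably many Lipschitz graphs over subspaces of $E^k$ of dimension at most $k-3$. In particular, it has Hausdorff dimension at most $k-3$ when $k\geqq3$, and it is empty when $k<3$.*

**COROLLARY 2.1.** *Let $h\in\mathcal D$ and $\bar e\notin X(h)$. For any continuous $g$ and any $\bar b$ such that $\bar S$ is nonempty and compact and $h$ is regular on $J$, the mapping $\sigma$ is lsc if and only if $S$ is lsc.*

The corollary follows from Corollary 1.1, because $J$ is relatively open in $h^{-1}(\bar e)$. With three equations, at most countably many values of $\bar e$ are excluded. The bound in Theorem 2 is attained for every $k\geqq3$: the mapping $h(\xi,s)=(Q(\xi),s)$ on $E^4\times E^{k-3}$ has $X(h)=\{0\}\times E^{k-3}$.

## RATES AND POLICY STABILITY

AT A DENSE SET of feasible points, functional perturbations cost asymptotically no more than the regularity constant allows for right-hand-side changes.

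**THEOREM 3.** *Assume the hypotheses of Theorem 1 and let $J$ be full. Let $x\in J$ be ordinary, with regularity constant $\kappa$, and let $\kappa'>\kappa$. Then $\rho(x,\sigma(\tilde g,\tilde h))\leqq\kappa'd$ whenever $d$ is small enough.*

The restriction to ordinary points is needed. At other points, no Hölder exponent is guaranteed by the hypotheses.

*Example 3.* Let $R:E^{16}\to E^{12}$ be the product of four copies of $Q$. Let $a\in E^{12}$ be a unit vector whose four blocks are all nonzero, and let $j$ be a positive integer. Consider

$$R(\xi)-z^{2j}a=0,\qquad z^2\leqq1.$$

The equation is globally regular. Away from the origin $J$ is a manifold of dimension $5=17-12$, and the origin lies in the closure of this manifold. So (b) holds and $\sigma$ is lsc.

By Example 1 there is a continuous $G$ that equals $R$ outside the unit ball and satisfies $|G|\geqq\mu>0$. Replacing $R(\xi)$ by $tG(\xi/t)$ is a perturbation of size $O(t)$. After it, every feasible point has $|z|\geqq(\mu t)^{1/(2j)}$.

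Finally, call $S$ *usc* if, for each $\epsilon>0$, $S(b,e)\subset\eta_\epsilon(\bar S)$ for all $(b,e)$ near $(\bar b,\bar e)$. Let $\Omega$ be the optimal set of $P$. The argument of BERGE[1] now gives the following.

**COROLLARY 1.2.** *Assume the hypotheses and statement* (b) *of Theorem 1, and let $S$ be usc. Suppose continuous data $(f^j,g^j,h^j)$ converge uniformly to $(f,g,h)$. Then the perturbed programs have solutions for large $j$, their optimal values converge to that of $P$, and for each $\epsilon>0$ their optimal sets eventually lie in $\eta_\epsilon(\Omega)$.*

## APPENDIX

We take $k\geqq1$. For $k=0$ the statements follow directly from the continuity of $g$.

One observation is used repeatedly. A locally uniform limit of continuous mappings that are globally regular with constant $\kappa$ has the same property. Indeed, for fixed $u$ and $z$, the solutions supplied by regularity are bounded, and any cluster point of them is a solution for the limit mapping. The same argument applies to the quotients $[h(x+tu)-h(x)]/t$. Thus $h'(x;\cdot)$ is globally regular with constant $\kappa$ whenever $h$ is locally Lipschitz, directionally differentiable, and regular at $x$ with constant $\kappa$.

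***Proof of Lemma 1.*** (i) This is the classical Baire–Osgood argument. For $y\in U$ and $t>0$, let $q_t(y)$ be the function $u\mapsto[h(y+tu)-e]/t$ on the closed unit ball, and use the supremum norm. It depends continuously on $y$. Since $h$ is locally Lipschitz, it converges uniformly to $h'(y;\cdot)$ as $t\downarrow0$.

The sets

$$U_{ji}=\{y\in U:\|q_t(y)-q_s(y)\|\leqq1/j\ \text{ for } 0<s,t\leqq1/i\}$$

are closed in $U$, and for each $j$ they cover $U$. The space $U$ is locally compact. By Baire's theorem, a dense set of points $x$ has the following property: for every $j$, the point $x$ is interior to some $U_{ji}$.

For such $x,j,i$, for $y\in U$ close enough to $x$, and for $t\leqq1/i$,

$$\|q_t(y)-p\|\leqq\|q_t(y)-q_{1/i}(y)\|+\|q_{1/i}(y)-q_{1/i}(x)\|+\|q_{1/i}(x)-p\|\leqq3/j.$$

Taking $t=|u|$ gives (1).

(ii) Global regularity was noted above. Let $p(v)=0$. Then $h(x+tv)-e=o(t)$, so regularity gives points $y_t=x+tv+o(t)$ in $Z$. By (1),

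$$h(y_t+tu)-e=tp(u)+o(t).$$

By the Lipschitz property, the same quantity equals $tp(u+v)+o(t)$. Hence $p(u+v)=p(u)$.

It follows that the cone $L$ is closed under addition and negation, so it is a subspace. Regularity of $p$ gives $\rho(u,L)\leqq\kappa|p(u)|$. The restriction of $p$ to $L^\perp$ is Lipschitz and maps onto $E^k$, so $\dim L^\perp\geqq k$.

(iii) Translate so that $x=0$, and let $\pi$ be the orthogonal projection onto $L$. Take $\epsilon=1/(2\kappa)$ in (1). Choose $s<r/2$ so small that the regularity estimate holds on $N_{2s}(0)$, and put $K=Z\cap\operatorname{cl}N_s(0)$.

For $y,y'\in K$, inequality (1) gives $|p(y'-y)|\leqq\epsilon|y'-y|$. Therefore $\rho(y'-y,L)\leqq|y'-y|/2$, and $K$ is a Lipschitz graph over $\pi(K)$.

It remains to show that $\pi(K)$ contains every $l\in L$ with $|l|<s/4$. Let $y$ minimize

$$\phi(y)=|l-\pi y|+|y|/4$$

on $K$. Since $\phi(y)\leqq\phi(0)$, we have $|y|\leqq4|l|<s$. Suppose $\pi y\neq l$, and let $v\in L$ be the unit vector in the direction of $l-\pi y$. For small $t>0$, inequality (1) gives $|h(y+tv)-e|\leqq\epsilon t$. So there is $y'\in K$ within $t/2$ of $y+tv$. Then

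$$\phi(y')\leqq\phi(y)-t/2+3t/8<\phi(y),$$

a contradiction. ∎

Let $A:E^a\to E^b$ be continuous and positively homogeneous of degree one, and suppose it vanishes only at $0$. Call $A$ *inessential* if its restriction to the unit sphere is null-homotopic in $E^b\setminus\{0\}$, and *essential* otherwise. At an ordinary point, write $\bar p$ for the restriction of $p$ to $L^\perp$.

The next lemma adapts the standard extension criterion[4, 8] to ordinary points.

**LEMMA 2.** *Let $x\in Z=h^{-1}(e)$ be ordinary, with regularity constant $\kappa$.*

(i) *Let $\bar p$ be essential and $\kappa'>\kappa$. For all small $r>0$ the following holds. If $y\in Z\cap N_r(x)$, $0<s<r$, and $\tilde h$ is continuous with $\sup|\tilde h-h|\leqq s/\kappa'$, then $\tilde h(y+w)=e$ for some $w\in L^\perp$ with $|w|\leqq s$.*

(ii) *Let $\bar p$ be inessential. Then $x$ has a neighborhood $V$ such that there are continuous $\tilde h$, arbitrarily close to $h$ in the uniform metric, that omit the value $e$ on $V$.*

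*Proof.* (i) Use (1) with $\epsilon<1/\kappa-1/\kappa'$. On the sphere $|w|=s$ in $L^\perp$,

$$|\tilde h(y+w)-e-\bar p(w)|\leqq s/\kappa'+\epsilon s<s/\kappa\leqq|\bar p(w)|.$$

On this sphere, $w\mapsto\tilde h(y+w)-e$ is therefore linearly homotopic to $\bar p$ in $E^k\setminus\{0\}$. Since $\bar p$ is essential, that mapping vanishes somewhere in the ball.

(ii) There is a continuous $G:L^\perp\to E^k\setminus\{0\}$ that equals $\bar p$ for $|w|\geqq1$. Put $\mu=\min|G|>0$ and fix $\epsilon<\min\{\mu,1/\kappa\}$. Extend $\psi$ continuously from a small closed ball to all of $L$. With $\pi$ the orthogonal projection onto $L$, set

$$w(y)=y-x-\pi(y-x)-\psi(\pi(y-x))\in L^\perp.$$

For $y$ near $x$, the point $y-w(y)$ lies in $Z$ and is near $x$. By (1), there is a neighborhood $V$ of $x$ on which $|h(y)-e-\bar p(w(y))|\leqq\epsilon|w(y)|$.

For $t>0$ define

$$\tilde h(y)=h(y)+tG(w(y)/t)-\bar p(w(y)).$$

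Then $\sup|\tilde h-h|\leqq t\max_{|w|\leqq1}|G(w)-\bar p(w)|$. For $y\in V$, the quantity $|\tilde h(y)-e|$ is at least $(\mu-\epsilon)t$ if $|w(y)|\leqq t$, and at least $(1/\kappa-\epsilon)|w(y)|$ otherwise. In both cases it is positive. ∎

**LEMMA 3.** *If $h\in\mathcal D$, $x$ is ordinary, and $\dim L=n-k$, then $\bar p$ is essential.*

*Proof.* Identify $L^\perp$ with $E^k$. The mapping $\bar p$ is Lipschitz and directionally differentiable. It is globally regular, because $p$ is globally regular and invariant along $L$. In particular it is open.

We show that its fibers are discrete. This is Fusek's result,[9] and we include a proof by the dimension-reduction device of FEDERER.[7] Suppose a fiber accumulates at $y$. Then $q=\bar p'(y;\cdot)$ vanishes at some unit vector $v$, and $q$ is Lipschitz, positively homogeneous and globally regular.

The mappings $q_j(u)=q(jv+u)$ vanish at $0$ and have common Lipschitz and regularity constants. A subsequence converges locally uniformly to a globally regular Lipschitz mapping $q_\infty$. For real $s$ and $j>|s|$, homogeneity gives

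$$q_j(u+sv)=(1+s/j)\,q_j\big(u/(1+s/j)\big).$$

Hence $q_\infty(u+sv)=q_\infty(u)$. So $q_\infty$ maps the hyperplane $v^\perp$ onto $E^k$, which is impossible for a Lipschitz mapping.

The Černavskii–Väisälä theorem[2, 17] states that a continuous open mapping of a domain in $E^k$ into $E^k$ with discrete fibers is either sense-preserving or sense-reversing. In particular its local degree is nonzero at every point. (For $k=1$ this is strict monotonicity.) Applied at $0$, it shows that $\bar p$ is essential. ∎

**LEMMA 4.** *Let $A:E^c\to E^k$ be continuous and positively homogeneous of degree one, vanishing only at $0$, with $c>k$. Then some Cartesian power $A^N=A\times\cdots\times A$ is inessential.*

*Proof.* Such a mapping determines a mapping of unit spheres. Under this correspondence, composition goes to composition, and the product with the identity $I_q$ of $E^q$ goes to $q$-fold suspension. Let $\alpha$ be the stable homotopy class of $A$. It has degree $c-k>0$.

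The power $A^N$ is a composite of $N$ mappings, each of which is $A\times I_q$ for some $q$, up to permutations of coordinates. Its stable class is therefore $\pm\alpha^N$.

Nishida's theorem[13] states that every element of positive degree in the stable homotopy ring of spheres is nilpotent. Choose $N$ with $\alpha^N=0$. Then $A^N\times I_q$ is inessential for all large $q$. For large $M$, so is

$$A^{N+M}=(A^N\times I_{kM})\circ(I_{cN}\times A^M).\qquad∎$$

***Proof of Theorem 1.*** The set $J$ is relatively open in $Z=h^{-1}(\bar e)$. By Lemma 1, ordinary points are dense in $J$, and near each of them $J$ has Hausdorff dimension $\dim L\leqq n-k$. Consequently,

$$J\text{ is full if and only if }\dim L=n-k\text{ at every ordinary point of }J.\tag{2}$$

*(a) implies (b).* Let $\mathbf 1$ be the vector of ones. For $t>0$ we have $S(\bar b-t\mathbf 1,\bar e)\subset J$. Since $S$ is lsc, $\bar S\subset\operatorname{cl}J$. The reverse inclusion holds because $\bar S$ is closed.

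*(b) implies (c).* Fix $\epsilon>0$. By compactness, choose finitely many ordinary points of $J$ such that every point of $\bar S$ is within $\epsilon/2$ of one of them. It suffices to prove the measure bound in $N_{\epsilon/2}(x)$ for each chosen point $x$.

By (2) and Lemma 3, $\bar p$ is essential. Apply Lemma 2(i) with $\kappa'=2\kappa$. Take $r<\epsilon/4$ so small that $g\leqq\bar b-\theta\mathbf 1$ on $N_{2r}(x)$ for some $\theta>0$, and put $s=r/2$.

Suppose $d<\min\{\theta,r/(4\kappa)\}$. For each $y\in Z\cap N_r(x)$ we obtain a point

$$y+w\in\sigma(\tilde g,\tilde h)\cap N_{2r}(x),\qquad w\in L^\perp.$$

This point has the same orthogonal projection onto $L$ as $y$. By Lemma 1(iii), these projections cover a ball in $L$ that does not depend on the perturbation. Orthogonal projection does not increase Hausdorff measure, so the volume of that ball is the required lower bound. When $k=n$ the measure is counting measure and the bound is 1.

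*(c) implies (a).* Statement (c) makes $\sigma$, and hence $S$, lsc. Applying it with $d=0$, $x\in J$ and small $\epsilon$ shows that $J$ is full.

*(b) implies (d).* The replicate has equation mapping $h^N\in\mathcal D$, which is regular on its strictly feasible set $J^N$. Its feasible set is the compact set $\bar S^N=\operatorname{cl}J^N$. By (2), each nonempty relatively open subset of $J^N$ contains a product of $N$ Lipschitz graphs of dimension $n-k$. So $J^N$ is full. The implication from (b) to (c), applied to the replicate, shows that $\sigma_N$ is lsc.

*(d) implies (a).* Taking $N=1$ shows that $S$ is lsc. Suppose $J$ is not full. By (2), it has an ordinary point $x$ with $\dim L^\perp>k$. By Lemma 4, some power $\bar p^{\,N}$ is inessential.

Squaring (1) and summing over the copies shows that $(x,\dots,x)$ is ordinary for $h^N$. Its derivative there is $p^N$, with zero set $L^N$. Lemma 2(ii) now gives arbitrarily small perturbations of the replicate that have no feasible point in a fixed neighborhood of $(x,\dots,x)$. This contradicts (d). ∎

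Corollary 1.1 follows from the implication from (a) to (c).

***Proof of Theorem 2.*** We sort the exceptional values by the directions along which the derivative is linear, in the manner of the Almgren–White stratification.[18]

Let $\mathcal P$ be the family of Lipschitz, positively homogeneous, globally regular mappings $p:E^n\to E^k$ such that $L=p^{-1}(0)$ is a subspace of dimension less than $n-k$ along which $p$ is invariant. With the supremum norm on the unit ball, $\mathcal P$ is a separable metric space. For $p\in\mathcal P$, put

$$\Lambda=\{v:p(u+v)=p(u)+p(v)\text{ for all }u\},\qquad W_p=p(\Lambda).$$

The set $\Lambda$ is closed under addition, negation and positive multiples. It is thus a subspace containing $L$, and $p$ is linear on it. So $W_p$ is a subspace, and $\dim\Lambda=\dim L+\dim W_p$.

*Step 1: $\dim W_p\leqq k-3$.* The mapping $p$ induces a continuous, open, positively homogeneous surjection

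$$\hat p:E^n/\Lambda\to E^k/W_p.$$

It vanishes only at $0$, because $p(u)=p(v)$ with $v\in\Lambda$ gives $u-v\in L$. The dimensions $a$ and $b$ of its domain and range satisfy $a-b=n-k-\dim L>0$. We exclude three cases.

- If $b=0$, then $\hat p$ vanishes on a nonzero space.
- If $b=1$, the punctured domain is connected. Then $\hat p$ has one sign and is not onto.
- If $b=2$, the punctured domain is simply connected, so $\hat p$ has a continuous real-valued argument there. This argument is constant on rays and hence attains a maximum. At a maximizing point $\hat p$ is not open.

Thus $b\geqq3$. In particular, $\mathcal P$ is empty when $k<3$.

*Step 2.* For each $p\in\mathcal P$ and each positive integer $K$ there is $\epsilon=\epsilon(p,K)>0$ with the following property. If $|v|\leqq K$, $|z|=1$, and

$$|p(u+v)-p(u)-z|\leqq\epsilon(2|u|+K)\qquad\text{for all }|u|\leqq1/\epsilon,\tag{3}$$

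then $\rho(z,W_p)\leqq1/2$.

Otherwise, let $\epsilon\to0$ and pass to limits of $v$ and $z$. We obtain $p(u+v)=p(u)+z$ for all $u$, with $\rho(z,W_p)\geqq1/2$. But this identity gives $z=p(v)$ and $v\in\Lambda$, a contradiction.

*Step 3.* For each $e\in X(h)$, Lemma 1 provides an ordinary point $x_e\in h^{-1}(e)$ whose derivative $p_e$ belongs to $\mathcal P$. This proves the theorem when $k<3$. In general, it suffices to treat those $e$ for which a fixed integer $K$ is a regularity constant at $x_e$.

By separability, countably many balls with centers $p_i\in\mathcal P$ and radii $\epsilon_i/2$ cover $\mathcal P$, where $\epsilon_i=\epsilon(p_i,K)$. For each $e$, choose $i$ with $\|p_e-p_i\|<\epsilon_i/2$. Then choose a rational $r>0$ such that

$$|h(y+u)-e-p_i(u)|\leqq\epsilon_i|u|\qquad\text{for }y\in h^{-1}(e)\cap N_r(x_e),\ |u|<r,\tag{4}$$

$$\rho(y,h^{-1}(e))\leqq K|h(y)-e|\qquad\text{for }y\in N_r(x_e).\tag{5}$$

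Divide the values $e$ into countably many classes such that, within a class, $i$ and $r$ are fixed and the pairs $(x_e,e)$ form a set of diameter at most $\theta$, where

$$\theta\,(1+K+1/\epsilon_i)<r.$$

Let $e\neq e'$ belong to one class, and put $t=|e'-e|\leqq\theta$. By (5), there is $y\in h^{-1}(e)$ with $|y-x_{e'}|\leqq Kt$. This point lies in $N_r(x_e)$. Set $v=(x_{e'}-y)/t$.

For $|u|\leqq1/\epsilon_i$, we evaluate $h$ at $x_{e'}+tu=y+t(u+v)$ in two ways. Apply (4) once for $e'$ with base point $x_{e'}$, and once for $e$ with base point $y$. Subtracting and dividing by $t$ gives (3) for $p_i$, with $z=(e'-e)/t$. By Step 2,

$$\rho(e'-e,W_{p_i})\leqq|e'-e|/2.$$

Each class is therefore a Lipschitz graph over a subset of $W_{p_i}$, and Step 1 completes the proof. ∎

***Proof of Theorem 3.*** We may assume $d>0$. By (2) and Lemma 3, $\bar p$ is essential. Apply Lemma 2(i) with $y=x$ and $s=\kappa'd$. Since $g(x)<\bar b$, the solution obtained also satisfies the perturbed inequalities when $d$ is small. ∎

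***Proof of Corollary 1.2.*** Let $d_j\to0$ be the size of the $j$th perturbation of the constraints. Any $x\in\sigma(g^j,h^j)$ belongs to $S(\bar b+d_j\mathbf 1,h(x))$, and $|h(x)-\bar e|\leqq d_j$. Since $S$ is usc, the closed sets $\sigma(g^j,h^j)$ eventually lie in any given $\eta_\epsilon(\bar S)$. By Theorem 1 they are eventually nonempty, so the perturbed programs have solutions.

Any sequence of such solutions is bounded, and its cluster points lie in $\bar S$. By Theorem 1 again, a point of $\Omega$ is a limit of points feasible for the perturbed programs. The uniform convergence of $f^j$ then shows that every cluster point of the solutions is optimal for $P$. The assertions about optimal values and optimal sets follow. ∎
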